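# When Greedy Decision Trees Are Robust to Adversarial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much adversarial noise top-down decision tree learning tolerates, and how large a tree it needs at each tolerable noise rate. Suppose the splitting functions are weak hypotheses with edge $\gamma$ and an adversary corrupts a fraction $\eta$ of the data. For the Gini, entropy and square-root criteria, the worst-case error converges to exactly $\varepsilon^*=\frac{1+\gamma}{2\gamma}\eta$ on the corrupted distribution, and to exactly $\varepsilon^*+\eta$ on the clean one. Reaching a small error $\varepsilon>\varepsilon^*$ takes $(1/\varepsilon)^{\Theta(1/\kappa^2)}$ leaves in the worst case, where $\kappa=\gamma(1-\varepsilon^*/\varepsilon)$. The analysis separates the advantage available at a node into the clean edge and a bias that is additive over nodes. Further class-conditional label flips, at any rates summing to less than one, leave the bounds unchanged. These results close the gaps in noise rate and tree size left by Blanc, Lange, Malik and Tan (2022).

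## 1 Introduction

Decision trees are routinely trained on data in which some labels are wrong and some examples are corrupted. One line of research designs special boosting algorithms for such data (Servedio, 2003; Kalai & Servedio, 2005). Another asks how robust the standard greedy algorithms already are (Ghosh et al., 2017; Blanc et al., 2022). This paper belongs to the second line.

The algorithm we study repeatedly splits a leaf $\ell$ with a function $h$, choosing

$$
(\ell,h)\in\arg\max\ \Big[\,w(\ell)\,G(\tilde q(\ell))-\sum_{i\in\{0,1\}}w(\ell_i)\,G(\tilde q(\ell_i))\Big]. \tag{1}
$$

Here $\ell_i$ is the part of $\ell$ on which $h=i$, $w$ is probability mass, $\tilde q$ is the observed frequency of label $1$, and $G$ is a concave impurity function.

Blanc et al. (2022) showed that if the splitting functions have edge $\gamma$, this algorithm reaches error $\varepsilon$ under noise of rate $O(\gamma\varepsilon)$, using $\exp(O(1/\gamma^2\varepsilon^2))$ leaves. They also showed that it can fail at noise rate of order $\gamma\varepsilon\log(1/\varepsilon)$. This leaves a logarithmic gap in the noise rate. It also leaves an exponential gap in size, since the known lower bound is polynomial in $1/\varepsilon$.

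We show that both questions are governed by one number, the *effective edge*

$$
\kappa=\gamma-\frac{(1+\gamma)\eta}{2\varepsilon}.
$$

The adversary can cancel the edge at some nodes, but it pays in proportion to their error. While the total error exceeds $\varepsilon$, an average edge of $\kappa$ therefore survives. The main difficulty is to use an edge that exists only on average, because the adversary chooses where it lies and the greedy rule need not select the function that attains it. Our contributions are the following.

- **The exact threshold.** The worst-case error tends to $\varepsilon^*=(1+\gamma)\eta/(2\gamma)$ on the corrupted distribution and to $\varepsilon^*+\eta$ on the clean one. The tolerable noise rate is thus $\Theta(\gamma\varepsilon)$.
- **The size needed at every noise rate below it.** A tree of size $(1/\varepsilon)^{O(1/\kappa^2)}$ suffices, and every strictly concave criterion can require size $(1/\varepsilon)^{\Omega(1/\kappa^2)}$. For fixed $\gamma$, the size is polynomial in $1/\varepsilon$ a constant factor away from the threshold. For fixed small $\gamma$ and $\varepsilon^*>0$, coming within $\Delta$ of the threshold takes size $\exp(\Theta(1/\Delta^2))$.
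- **Random flips cost nothing.** The bounds are unchanged if the corrupted labels then pass through class-conditional noise. The splits are chosen without knowing its rates.

### 1.1 Related works

Kearns & Mansour (1999) introduced the view of top-down tree learning as boosting. Without noise, they proved size bounds of $(1/\varepsilon)^{O(1/\gamma^2\varepsilon^2)}$ for Gini, $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ for entropy, and $(1/\varepsilon)^{O(1/\gamma^2)}$ for their square-root criterion. The last order is optimal for trees (see also Freund, 1995). We use their balanced distributions, and we use their square-root potential to analyze all three criteria. Top-down heuristics under uniform and product distributions are studied by Blanc et al. (2020) and Soltani Moakhar et al. (2026).

The closest work is Blanc et al. (2022), in the nasty noise model of Bshouty et al. (2002). We take two ideas from it: adding up the corruption over disjoint nodes, and defeating the greedy rule by cancelling the correlations of useful features. Their hard instance has a uniform marginal, which ours do not. Ours satisfy the stronger distribution-free weak learning assumption and work under every tie-breaking rule.

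Tolerance of order $\gamma\varepsilon$ is familiar from smooth boosting (Servedio, 2003). A factor of the form $(1+1/\gamma)/2$ also appears in the lower bound of Ben-David et al. (2012) for convex surrogate losses. For random noise, Ghosh et al. (2017) showed that symmetric flips preserve the best Gini split. We use the fact that class-conditional flips rescale the total variation between the joint and product distributions of a prediction and a label (Wei & Liu, 2021; see Menon et al., 2015, for the corresponding statement about balanced error).

## 2 Growing a tree with noisy labels

Let $D$ be a distribution on $\mathcal X\times\{0,1\}$, and let $\mathcal H$ be a finite class of splitting functions $\mathcal X\to\{0,1\}$. A *cell* is a set defined by a conjunction of conditions $h=0$ or $h=1$ with $h\in\mathcal H$. Every node of a tree is a cell.

### 2.1 Noise model

An adversary replaces $D$ by any distribution $\hat D$ with $d_{\rm TV}(D,\hat D)\le\eta$. It may change both features and labels. We write $\mathrm{err}$ for error under $D$ and $\widehat{\mathrm{err}}$ for error under $\hat D$.

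Each label $Y$ drawn from $\hat D$ is then flipped independently with probability $\rho_Y$, giving the observed label $\tilde Y$. We require $\sigma:=1-\rho_0-\rho_1>0$. The purely adversarial model is the case $\rho_0=\rho_1=0$.

For a cell $v$, let $w_y(v)=\hat D(X\in v,Y=y)$, and define

$$
w=w_0+w_1,\qquad q=\frac{w_1}{w},\qquad \mu=\min\{w_0,w_1\},\qquad z=\sqrt{w_0w_1}.
$$

Thus $\mu\le z\le w$. The observed frequency of label $1$ is $\tilde q=\rho_0+\sigma q$. We call $v$ *impure* if $\mu(v)>0$.

### 2.2 Learning using an impurity function

The algorithm TopDown starts from a single leaf and repeats step (1), breaking ties arbitrarily. Cells of mass zero contribute zero. We call the bracket in (1) the *gain*, and write $T_t$ for the tree after $t$ splits.

The three *standard criteria* are, up to irrelevant scaling:

| Criterion | $G(q)$ | $-G''(q)$ |
|---|---|---|
| Gini (Breiman et al., 1984) | $q(1-q)/2$ | $1$ |
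| Entropy (Quinlan, 1986) | $-q\ln q-(1-q)\ln(1-q)$ | $(q(1-q))^{-1}$ |
| Square root (Kearns & Mansour, 1999) | $4\sqrt{q(1-q)}$ | $(q(1-q))^{-3/2}$ |

A leaf is labeled $1$ when $\tilde q>\rho_0+\sigma/2$. If $\rho_0=\rho_1$, this is the usual majority vote and needs no knowledge of the rates. In all cases $\widehat{\mathrm{err}}(T_t)=\sum_\ell\mu(\ell)$, which is nonincreasing in $t$.

### 2.3 How good are the splitting functions?

We consider two weak learning assumptions with edge $\gamma\in(0,1]$. Both concern the clean problem only.

**(A) Distribution-free.** Under $D$ we have $Y=f(X)$. For every distribution on $\mathcal X$, some $h\in\mathcal H$ agrees with $f$ with probability at least $(1+\gamma)/2$.

**(B) Distribution-specific.** In every cell $v$ where both labels have positive probability under $D$, some $h\in\mathcal H$ satisfies

$$
|D(h=1\mid v,Y=1)-D(h=1\mid v,Y=0)|\ge\gamma .
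$$

Assumption (A) is the classical one. Assumption (B) is the condition $|\mathrm{Cov}(h,Y)|\ge\gamma\,\mathrm{Var}(Y)$ of Blanc et al. (2022). Applying (A) with the two classes of a cell equally weighted shows that (A) implies (B).

## 3 Advantage with noisy labels

For an impure cell $v$ and $h\in\mathcal H$, let

$$
a=\hat D(h=1\mid v,Y=1),\qquad b=\hat D(h=1\mid v,Y=0).
$$

The *advantage* at $v$ is $\alpha(v)=\max_h|a-b|$. We set $\alpha(v)=0$ for all other cells. Define the adversary's budget by

$$
\beta=\tfrac{1+\gamma}{2}\,\eta\quad\text{under (A)},\qquad \beta=(2-\gamma)\,\eta\quad\text{under (B)}.
$$

**Lemma 1.** *There is a nonnegative measure $\mathsf{Bias}$ on $\mathcal X$, of total mass at most $\beta$, such that every impure cell satisfies*

$$
\alpha(v)\ge\gamma-\frac{\mathsf{Bias}(v)}{\mu(v)}.
$$

In particular, every family $\mathcal A$ of disjoint cells satisfies

$$
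\sum_{v\in\mathcal A}(\gamma-\alpha(v))_+\,\mu(v)\le\beta. \tag{2}
$$

This is the only way the adversary enters our bound on $\widehat{\mathrm{err}}$.

Random flips introduce no bias. Let $\tilde a,\tilde b$ be defined like $a,b$, with $\tilde Y$ in place of $Y$.

**Lemma 2.** *In an impure cell $v$, both $\tilde a$ and $\tilde b$ lie between $a$ and $b$. Moreover, $\tilde a-\tilde b=c_v(a-b)$ for a constant $c_v>0$ that does not depend on $h$.*

The second statement is the binary total variation identity of Wei & Liu (2021), applied within a cell.

## 4 When TopDown is robust

### 4.1 Impact of a greedy split

Suppose TopDown splits an impure node $v$ using a function with parameters $a,b$. The two children have $z$-values $r_1z(v)$ and $r_0z(v)$, where

$$
r_1=\sqrt{ab},\qquad r_0=\sqrt{(1-a)(1-b)}.
$$

A greedy split can remove a tiny, nearly pure piece of the node. It then makes little progress, but it also hardly fragments the data. We therefore measure depth by a clock that advances at $v$ by

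$$
\tau(v)=\min\{r_0,r_1\}^{2/3}.
$$

We set $\tau(v)=0$ if $v$ is not impure.

**Lemma 3.** *For each standard criterion, every greedy split of an impure node satisfies*

$$
r_0+r_1\le e^{-\alpha(v)^2\tau(v)/9},\qquad r_0^{2/3}+r_1^{2/3}\le e^{\tau(v)}.
$$

The first inequality gives progress per unit of clock time. The second limits fragmentation per unit of clock time. We also need a moment at which no leaf offers a large gain.

**Lemma 4.** *For each standard criterion and every $t\ge1$, there is an $s<t$ such that every impure leaf $\ell$ of $T_s$ satisfies*

$$
\alpha(\ell)^2\,\mu(\ell)^2/w(\ell)\le 4/t.
$$

Neither bound depends on the flip rates.

### 4.2 How robust is TopDown?

**Theorem 1.** *Assume (A) or (B), and use a standard criterion. Let $0<\varepsilon\le1/2$ and suppose $\kappa:=\gamma-\beta/\varepsilon>0$. Then for every $t\ge(1/\varepsilon)^{225/\kappa^2}$,*

$$
\widehat{\mathrm{err}}(T_t)\le\varepsilon\qquad\text{and}\qquad\mathrm{err}(T_t)\le\varepsilon+\eta.
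$$

The proof cuts the tree at a uniformly random clock time. By (2), a tree with large error has average advantage about $\kappa$ or more on every cut. Lemma 3 shows that this can last for only $O(\kappa^{-2}\ln(1/\varepsilon))$ units of time.

Applying the theorem with target $\varepsilon/2$ gives a direct comparison with the bound $\exp(O(1/\gamma^2\varepsilon^2))$ of Blanc et al. (2022).

**Corollary 1.** *Assume (B), $0<\varepsilon\le 1$ and $\eta\le\gamma\varepsilon/8$. Each standard criterion achieves $\mathrm{err}(T_t)\le\varepsilon$ for all $t\ge(2/\varepsilon)^{900/\gamma^2}$.*

### 4.3 Learning from a corrupted sample

The guarantee extends to an adversary that sees the training sample.

**Corollary 2.** *Assume (A) and $\rho_0=\rho_1=0$. Let $\varepsilon,\kappa$ be as in Theorem 1 and let $t=\lceil(1/\varepsilon)^{225/\kappa^2}\rceil$. Draw $M$ examples from $D$, let an adversary replace at most $\eta M$ of them, and run TopDown with a standard criterion on the result. With probability at least $1-\delta$,*

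$$
\mathrm{err}(T_t)\le\varepsilon+\eta+\sqrt{\frac{t\ln(16|\mathcal H|)+\ln(1/\delta)}{2M}}.
$$

## 5 When TopDown is not robust

Throughout this section we work under (A), so that

$$
\varepsilon^*=\frac{(1+\gamma)\eta}{2\gamma},\qquad \kappa=\gamma\Big(1-\frac{\varepsilon^*}{\varepsilon}\Big).
$$

Theorems 2 and 3 hold for every continuous, strictly concave $G$, all flip rates with $\sigma>0$, and every tie-breaking rule. We take $\gamma$ rational to avoid rounding in the constructions.

### 5.1 The threshold is exact

**Theorem 2.** *Let $\gamma\in(0,1)$ be rational and $0<\varepsilon^*<1/2$. For every $t\ge1$ and $\xi\in(0,1)$, there is an instance satisfying (A), in which the adversary changes only labels, such that*

$$
\widehat{\mathrm{err}}(T_t)=(1-\xi)\varepsilon^*,\qquad \mathrm{err}(T_t)=(1-\xi)\varepsilon^*+\eta.
$$

Letting $\xi\downarrow0$ here, and $\varepsilon\downarrow\varepsilon^*$ in Theorem 1, gives the following.

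**Corollary 3.** *For $\gamma,\eta$ as in Theorem 2 and each standard criterion,*

$$
\lim_{t\to\infty}\ \sup\ \widehat{\mathrm{err}}(T_t)=\frac{1+\gamma}{2\gamma}\,\eta,
\qquad
\lim_{t\to\infty}\ \sup\ \mathrm{err}(T_t)=\frac{1+3\gamma}{2\gamma}\,\eta,
$$

*where the suprema range over all instances satisfying (A) with noise rate at most $\eta$.*

Since (A) implies (B), the noise rate at which TopDown can guarantee clean error $\varepsilon$, with size independent of $|\mathcal H|$, is $\Theta(\gamma\varepsilon)$ under either assumption.

### 5.2 How large must the tree be?

**Theorem 3.** *Let $\gamma\in(0,1/2]$ be rational and $\varepsilon^*<\varepsilon\le1/16$. There is an instance satisfying (A), with noise rate at most $\eta$, on which both $\widehat{\mathrm{err}}(T_t)$ and $\mathrm{err}(T_t)$ exceed $\varepsilon$ whenever $T_t$ has at most*

$$
N=\frac\kappa2\,(1/\varepsilon)^{1/(2000\kappa^2)}
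$$

*leaves.*

Together with Theorem 1, this shows that the logarithm of the worst-case size needed for $\widehat{\mathrm{err}}\le\varepsilon$ is

$$
\Theta\!\left(\frac{\ln(1/\varepsilon)}{\kappa^2}\right)
=\Theta\!\left(\frac{\varepsilon^2\ln(1/\varepsilon)}{\gamma^2(\varepsilon-\varepsilon^*)^2}\right),
$$

once this quantity exceeds an absolute constant.

## 6 Conclusion

Under the classical weak learning assumption, adversarial noise affects greedy tree learning as though the edge had dropped from $\gamma$ to $\kappa$. The sign of $\kappa$ decides whether error $\varepsilon$ can be guaranteed on the corrupted distribution, and its magnitude decides the size of the tree.

We have not optimized the constants in the exponents. Under assumption (B), our bounds determine the threshold only up to a factor of four. We also leave open the model in which the adversary acts after the random flips.

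## Appendix A: Proofs

### A.1 Short notations

For a node $v$ of a greedy tree, define

$$
C(v)=\sum_{u}\tau(u),\qquad S(v)=\sum_{u}\alpha(u)^2\tau(u),
$$

where both sums range over the strict ancestors of $v$. Starting from $z(\text{root})\le1/2$ and applying Lemma 3 at each split gives, for the leaves of any $T_s$,

$$
\sum_\ell z(\ell)e^{S(\ell)/9}\le\frac12,\qquad \sum_\ell z(\ell)^{2/3}e^{-C(\ell)}\le1. \tag{3}
$$

Nodes that are not impure, and all their descendants, have $z=0$ and contribute nothing.

### A.2 Main result: proof of Theorem 1

The bound on $\mathrm{err}$ follows from the bound on $\widehat{\mathrm{err}}$ because $d_{\rm TV}(D,\hat D)\le\eta$.

Suppose $\widehat{\mathrm{err}}(T_t)>\varepsilon$, and let $T_s$ be the tree from Lemma 4. By monotonicity, its leaves satisfy $\sum_\ell\mu(\ell)>\varepsilon$. Put

$$
\Lambda=64\ln(1/\varepsilon)/\kappa^2 .
$$

Since $\varepsilon\le1/2$ and $\kappa\le1$, each of $2$, $1/\kappa$ and $1/\varepsilon$ is at most $\varepsilon^{-1/\kappa^2}$. As $225=21+7+5+192$, we have

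$$
t\ge2^{21}\kappa^{-7}\varepsilon^{-5}e^{3\Lambda}. \tag{4}
$$

**Discarding leaves with little error.** First discard the leaves with $\mu(\ell)\le(\kappa\varepsilon/8)\,w(\ell)$. Their total error is at most $\kappa\varepsilon/8$.

Among the rest, discard those with both $\alpha(\ell)>\kappa/4$ and $C(\ell)<\Lambda$. By Lemma 4, each such leaf satisfies

$$
z(\ell)\le w(\ell)\le\omega:=\frac{2^{12}}{t\kappa^4\varepsilon^2}.
$$

By (3) and (4), their total error is at most

$$
\sum z(\ell)\le\omega^{1/3}\sum z(\ell)^{2/3}\le\omega^{1/3}e^\Lambda\le\kappa\varepsilon/8.
$$

Let $\mathcal L$ be the set of remaining leaves and let $E=\sum_{\ell\in\mathcal L}\mu(\ell)$. Then $E\ge\varepsilon(1-\kappa/4)$. Every $\ell\in\mathcal L$ has $\alpha(\ell)\le\kappa/4$ or $C(\ell)\ge\Lambda$.

**Cutting at a fixed time.** Fix $\lambda\in[0,\Lambda)$. For $\ell\in\mathcal L$, let $v_\lambda(\ell)$ be the first node $u$ on the path from the root to $\ell$ that either is a leaf or satisfies $C(u)+\tau(u)>\lambda$.

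Distinct nodes obtained in this way are disjoint. Also, the values $\mu(\ell)$ of the leaves below a node $v$ sum to at most $\mu(v)$. Hence (2) gives

$$
\sum_{\ell\in\mathcal L}\mu(\ell)\big(\gamma-\alpha(v_\lambda(\ell))\big)\le\beta. \tag{5}
$$

**Averaging over time.** A strict ancestor $u$ of $\ell$ equals $v_\lambda(\ell)$ exactly when $C(u)\le\lambda<C(u)+\tau(u)$. The integral of $\alpha(v_\lambda(\ell))^2$ over all such times is therefore at most $S(\ell)$.

The leaf itself is selected only if $C(\ell)<\Lambda$, in which case $\alpha(\ell)\le\kappa/4$. By Cauchy–Schwarz,

$$
\frac1\Lambda\int_0^\Lambda\alpha(v_\lambda(\ell))\,d\lambda\le\sqrt{S(\ell)/\Lambda}+\frac\kappa4.
$$

Let $\bar S=E^{-1}\sum_{\ell\in\mathcal L}\mu(\ell)S(\ell)$. Averaging (5) over $\lambda$ and using concavity of the square root yields

$$
\gamma-\frac\beta E\le\sqrt{\bar S/\Lambda}+\frac\kappa4. \tag{6}
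$$

**Comparing the two sides.** By Jensen's inequality, $\mu\le z$ and (3),

$$
e^{\bar S/9}\le\frac1E\sum_{\ell\in\mathcal L}\mu(\ell)e^{S(\ell)/9}\le\frac1{2E}\le\frac1\varepsilon.
$$

Thus $\bar S\le9\ln(1/\varepsilon)$, and the right side of (6) is at most $3\kappa/8+\kappa/4=5\kappa/8$.

On the other hand, $\beta/\varepsilon\le1$ and $(1-\kappa/4)^{-1}\le1+\kappa/3$, so $\beta/E\le\beta/\varepsilon+\kappa/3$. The left side of (6) is therefore at least $2\kappa/3>5\kappa/8$. This is a contradiction. ∎

### A.3 Proof of Lemma 1: the bias is additive

**Under (A).** Define

$$
\mathsf{Bias}(v)=\tfrac{1+\gamma}2\,\hat D(X\in v,\ Y\ne f(X)).
$$

Its total mass is at most $\beta$. For an impure cell $v$, let $B$ be the equal mixture of $\hat D(\cdot\mid v,Y=1)$ and $\hat D(\cdot\mid v,Y=0)$. Then

$$
\pi:=B(Y\ne f(X))\le\frac{\hat D(X\in v,\ Y\ne f(X))}{2\mu(v)}.
$$

If $\pi<1$, apply (A) to $B$ conditioned on $Y=f(X)$. This gives an $h$ with

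$$
\frac{1+a-b}{2}=B(h(X)=Y)\ge(1-\pi)\frac{1+\gamma}2.
$$

If $\pi=1$, the same inequality holds for every $h$. Rearranging,

$$
a-b\ge\gamma-(1+\gamma)\pi\ge\gamma-\mathsf{Bias}(v)/\mu(v).
$$

**Under (B).** Write $\hat D-D=A-R$, where $A$ and $R$ are nonnegative measures of mass at most $\eta$. Let $A_y,R_y$ be their masses on $v\times\{y\}$, and define

$$
\mathsf{Bias}(v)=A_0+A_1+(1-\gamma)(R_0+R_1).
$$

Its total mass is at most $(2-\gamma)\eta$.

If some label has zero mass in $v$ under $D$, then $\mu(v)\le\mathsf{Bias}(v)$ and the claim is immediate. Otherwise, take the function $h$ given by (B), with clean parameters $a^\circ,b^\circ$. Replacing $h$ by $1-h$ does not change $|a-b|$, so we may assume $a^\circ-b^\circ\ge\gamma$. In particular, $1-a^\circ\le1-\gamma$ and $b^\circ\le1-\gamma$. Then

$$
w_1(v)(a-a^\circ)=\int_{v\times\{1\}}(h-a^\circ)\,d(A-R)\ge-A_1-(1-\gamma)R_1,
$$

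$$
w_0(v)(b-b^\circ)=\int_{v\times\{0\}}(h-b^\circ)\,d(A-R)\le A_0+(1-\gamma)R_0.
$$

Both $w_0(v)$ and $w_1(v)$ are at least $\mu(v)$, so $a-b\ge\gamma-\mathsf{Bias}(v)/\mu(v)$. ∎

### A.4 Proof of Lemma 2: random flips rescale the advantage

Given $Y$, the label $\tilde Y$ is independent of $X$. Hence $\tilde a$ and $\tilde b$ are convex combinations of $a$ and $b$.

Also, $\mathbb E[\tilde Y\mid X,Y]=\rho_0+\sigma Y$, so within $v$ we have $\mathrm{Cov}(h,\tilde Y)=\sigma\,\mathrm{Cov}(h,Y)$. That is,

$$
\tilde q(1-\tilde q)(\tilde a-\tilde b)=\sigma q(1-q)(a-b).
$$

Both $q$ and $\tilde q$ lie in $(0,1)$, which proves the claim. ∎

### A.5 Proof of Lemma 3: impact of a greedy split

The second inequality follows from $r_0^{2/3}+r_1^{2/3}\le1+\tau$. For the first, write $\alpha=\alpha(v)$ and

$$
m(a,b)=\min\{a(1-a),\,b(1-b)\}.
$$

By concavity, $p(1-p)\ge m(a,b)$ for every $p$ between $a$ and $b$.

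**Step 1.** We show that the greedy split satisfies

$$
(a-b)^2\ge4\alpha^2\,m(a,b). \tag{7}
$$

For each criterion, the gain of $h$ at $v$ is a strictly increasing function, depending only on $v$, of a quantity $J(h)$ satisfying

$$
(\tilde a-\tilde b)^2\le J(h),\qquad 4\,m(\tilde a,\tilde b)\,J(h)\le(\tilde a-\tilde b)^2. \tag{8}
$$

To verify this, let $p=\tilde q\tilde a+(1-\tilde q)\tilde b$ be the probability that $h=1$ in $v$.

*Gini.* The gain is $2w\tilde q^2(1-\tilde q)^2J$, where $J=(\tilde a-\tilde b)^2/(4p(1-p))$, with $J=0$ if $p\in\{0,1\}$. Then (8) follows from $m(\tilde a,\tilde b)\le p(1-p)\le1/4$.

*Entropy.* By symmetry of mutual information, the gain is

$$
w\,[\,G(p)-\tilde qG(\tilde a)-(1-\tilde q)G(\tilde b)\,].
$$

Between $\tilde a$ and $\tilde b$ we have $4\le-G''\le1/m(\tilde a,\tilde b)$. Comparing $G$ with quadratics gives (8) for $J=\text{gain}/(2w\tilde q(1-\tilde q))$.

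*Square root.* Let $J=(\arcsin\sqrt{\tilde a}-\arcsin\sqrt{\tilde b})^2$. The gain is $4w\sqrt{\tilde q(1-\tilde q)}\,(1-\cos\sqrt J)$, and $\sqrt J\le\pi/2$. The derivative of $\arcsin\sqrt p$ is $1/(2\sqrt{p(1-p)})$, so (8) follows from the mean value theorem.

Now compare the greedy split with a function attaining $\alpha$. By (8) and Lemma 2, the greedy split has $J\ge c_v^2\alpha^2$. Lemma 2 also gives $m(\tilde a,\tilde b)\ge m(a,b)$. Hence

$$
c_v^2(a-b)^2\ge4\,m(\tilde a,\tilde b)\,J\ge4\,m(a,b)\,c_v^2\alpha^2,
$$

which is (7).

**Step 2.** Exchanging $a$ with $b$, or $(a,b)$ with $(1-a,1-b)$, preserves (7) and the set $\{r_0,r_1\}$. We may therefore assume that $b$ is the smallest of $a,b,1-a,1-b$. Then $m(a,b)=b(1-b)\ge b/2$.

Put $s=\sqrt b$ and $d=\sqrt a-\sqrt b\ge0$. Inequality (7) gives

$$
d(d+2s)\ge\sqrt2\,\alpha s.
$$

Moreover,

$$
1-r_0-r_1=\tfrac12d^2+\tfrac12\big(\sqrt{1-a}-\sqrt{1-b}\big)^2\ge\tfrac12d^2 .
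$$

It suffices to show $d^2/2\ge\alpha^2\tau/9$. There are three cases.

- If $s=0$, then $\tau=0$.
- If $s>0$ and $d\le s$, then $3ds\ge\sqrt2\alpha s$. Thus $d^2/2\ge\alpha^2/9\ge\alpha^2\tau/9$.
- If $d>s>0$, then $3d^2\ge\sqrt2\alpha s$. Thus $\alpha r_1=\alpha s(s+d)\le2\alpha sd\le3\sqrt2\,d^3$, and so $\alpha^2\tau\le(\alpha r_1)^{2/3}\le3d^2$.

In every case, $r_0+r_1\le1-\alpha^2\tau/9\le e^{-\alpha^2\tau/9}$. ∎

### A.6 Proof of Lemma 4: a step with small gain

Write $-G''(p)=(p(1-p))^{-\theta}$ with $\theta\in\{0,1,3/2\}$. Regard $\tilde q=\rho_0+\sigma q$ as a function of $q\in[0,1]$, and let $K$ be the maximum of $\tilde q(1-\tilde q)$. This function of $q$ is nonnegative and concave, so

$$
Kq(1-q)\le K\min\{q,1-q\}\le\tilde q(1-\tilde q)\le K.
$$

Define $g(q)=K^\theta\sigma^{-2}G(\rho_0+\sigma q)$. The gains in (1) are a fixed positive multiple of the gains of $g$ under $\hat D$, so TopDown is greedy for the latter. Furthermore,

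$$
1\le-g''(q)\le(q(1-q))^{-3/2}.
$$

The upper bound says that $4\sqrt{q(1-q)}-g(q)$ is concave. The total $g$-gain of any tree is therefore at most its total square-root gain, which is at most $2$. So one of the first $t$ steps has $g$-gain at most $2/t$. Let $T_s$ be the tree just before that step.

The lower bound says that $g(q)-q(1-q)/2$ is concave. The $g$-gain of any split is therefore at least its Gini gain, which is at least

$$
2wq^2(1-q)^2(a-b)^2\ge\frac{\mu^2(a-b)^2}{2w}.
$$

The step taken from $T_s$ maximizes the gain over all leaves and all $h$. Hence $\mu(\ell)^2\alpha(\ell)^2/(2w(\ell))\le2/t$ for every impure leaf of $T_s$. ∎

### A.7 Proof of Corollary 2

Assumption (A) holds for the empirical distribution of the clean sample. The corrupted empirical distribution is within total variation $\eta$ of it. By Theorem 1, the output has error at most $\varepsilon+\eta$ on the clean sample.

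There are at most $4^t|\mathcal H|^t2^{t+1}\le(16|\mathcal H|)^t$ labeled trees with $t$ splits. Hoeffding's inequality and a union bound complete the proof. ∎

### A.8 Proof of Theorem 2: the threshold is exact

The map $q\mapsto G(\rho_0+\sigma q)$ is strictly concave, and leaves receive their $\hat D$-majority label. In both lower bounds we may therefore absorb the random flips into $G$.

**The common construction.** Choose $k$ such that $(1+\gamma)k/2$ is an integer. Let $V_1,V_0\subset\{0,1\}^k$ be the strings with exactly $(1+\gamma)k/2$ and $(1-\gamma)k/2$ ones, respectively.

A point is a pair $(x,u)$, where $x\in V_1\cup V_0\cup\{\mathbf 0\}$ and $u$ is a string of auxiliary bits. Set $f(x,u)=1$ exactly when $x\in V_1$, and let $\mathcal H$ consist of all coordinates. At every point, at least a fraction $(1+\gamma)/2$ of the coordinates $x_i$ equal $f$. Averaging over $i$ proves (A).

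Under $\hat D$ we first draw $(Y,u)$ and then draw $x$, using a function $\pi(u)\in[0,1]$:

- If $Y=0$, draw $x$ uniformly from $V_0$.
- If $Y=1$, set $x=\mathbf 0$ with probability $\pi(u)$, and otherwise draw $x$ uniformly from $V_1$.

The mislabeled examples are exactly those with $x=\mathbf 0$. Also,

$$
\hat D(x_i=1\mid Y=0,u)=\frac{1-\gamma}2,\qquad
\hat D(x_i=1\mid Y=1,u)=\frac{1+\gamma}2\,(1-\pi(u)). \tag{9}
$$

**The instance.** Take $u=(u_0,\dots,u_t)$ and $\pi\equiv2\gamma/(1+\gamma)$. The two probabilities in (9) are then equal.

Give the pair $(Y,u_0)$ mass $\varepsilon^*$ at $(1,1)$, mass $(1-\xi)\varepsilon^*$ at $(0,1)$, and the remaining positive mass at $(0,0)$. Given this pair, let $u_1,\dots,u_t$ be independent, each equal to $Y$ with probability $e^\lambda/(1+e^\lambda)$ for a small $\lambda>0$.

The mislabeled mass is $\pi\varepsilon^*=\eta$. Let $D$ be obtained from $\hat D$ by correcting these labels.

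**The greedy tree.** In every cell defined by $u$, each $x_i$ has zero gain. At the root, $u_0$ has positive gain independent of $\lambda$, while the gains of $u_1,\dots,u_t$ tend to zero with $\lambda$. For small $\lambda$, the first split is thus on $u_0$.

At each later step up to step $t$, every leaf inside $\{u_0=1\}$ is impure and has an unused bit $u_j$ of positive gain. So no $x_i$ is chosen.

The odds of label $1$ in any such leaf of $T_t$ are at least $e^{-t\lambda}/(1-\xi)$, which exceeds $1$ for small $\lambda$. Hence $T_t$ predicts $u_0$. Its errors under $\hat D$ and $D$ are $(1-\xi)\varepsilon^*$ and $(1-\xi)\varepsilon^*+\eta$. ∎

### A.9 Proof of Theorem 3: the size is necessary

We may assume $N\ge1$. We use the common construction of A.8.

**Case 1: $\kappa\le\gamma/8$.** Here $\kappa\le1/16$. Put

$$
p=(1+\kappa)\varepsilon,\qquad R=\varepsilon^{-1/2},\qquad n=\left\lfloor\frac{\ln(1/\varepsilon)}{676\kappa^2}\right\rfloor .
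$$

Since $\ln(1/0.7)/676>1/2000$, we have

$$
N\cdot0.7^{\,n}\le\kappa/1.4<1/2. \tag{10}
$$

In particular, $n\ge1$. Choose $13\kappa\ge\lambda_1>\dots>\lambda_n>12\kappa$.

*A stopped random walk.* Draw $Y=1$ with probability $p$, and set $L_0=1$. Generate $u_1,\dots,u_n$ in order:

- If $L_{j-1}<R$, let $u_j=Y$ with probability $e^{\lambda_j}/(1+e^{\lambda_j})$, and set $L_j=L_{j-1}e^{(2u_j-1)\lambda_j}$.
- Otherwise, let $u_j$ be a fair bit and set $L_j=L_{j-1}$.

Thus $L_j$ is the likelihood ratio of the prefix $u_1,\dots,u_j$ under $Y=1$ against $Y=0$. Call a prefix *frozen* if $L_j\ge R$, and *active* otherwise. Let $F=\{L_n\ge R\}$, and write $\mathbb P_1$ for probability given $Y=1$.

Under $\mathbb P_1$, an active step multiplies $L$ by a factor whose conditional mean is $2\cosh\lambda_j-1\le e^{\lambda_j^2}$. Markov's inequality gives

$$
\mathbb P_1(F)\le e^{169n\kappa^2}/R\le\varepsilon^{1/4}\le1/2. \tag{11}
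$$

*The corruption.* Define $\pi(u)\in[0,1]$ by

$$
\tfrac{1+\gamma}{2}\,\pi(u)=\gamma-3\kappa\,\mathbf 1[u\notin F].
$$

The two probabilities in (9) then differ by $3\kappa\,\mathbf 1[u\notin F]$. By (11) and $\gamma\le1/2$, the mislabeled mass is at most

$$
\frac{2\varepsilon}{1+\gamma}(1+\kappa)\Big(\gamma-\frac{3\kappa}2\Big)\le\frac{2\varepsilon}{1+\gamma}(\gamma-\kappa)=\eta.
$$

Let $D$ be the same construction with $\pi\equiv0$. Then $d_{\rm TV}(D,\hat D)\le\eta$, and $(Y,u)$ has the same law under both distributions.

*The greedy choices.* At a frozen prefix, every coordinate has zero gain.

At an active prefix of length $j<n$, splitting on $u_{j+1}$ multiplies the odds of label $1$ by $e^{\pm\lambda_{j+1}}$. Every other coordinate multiplies the odds by factors strictly between these two:

- An earlier bit is constant on the cell.
- A later bit $u_i$ gives factors in $[e^{-\lambda_i},e^{\lambda_i}]$. Indeed, given either label, it equals that label with probability between $1/2$ and $e^{\lambda_i}/(1+e^{\lambda_i})$.
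- For $x_i$, we have $b\in[1/4,1/2]$ and $0\le a-b\le3\kappa$, so $1-a\ge1/4$. Both $a/b$ and $(1-b)/(1-a)$ lie in $[1,1+12\kappa]$, and $1+12\kappa<e^{\lambda_{j+1}}$.

Every split preserves the mean of $q$, and a strictly concave function lies strictly above its chord in the interior of an interval. Hence $u_{j+1}$ is the unique best split at this prefix, and its gain is positive.

We claim that, while the tree has at most $N$ leaves, every node of depth at most $n$ is a prefix cell. Suppose this holds at the current step.

Each bit takes either value with conditional probability at most $0.7$, because $e^{13/16}<2.3$. There are at most $N$ nodes of depth $n$, so by (10) their total $\mathbb P_1$-mass is less than $1/2$. By (11), frozen leaves of depth less than $n$ have total $\mathbb P_1$-mass at most $1/2$.

Some leaf is therefore an active prefix of length less than $n$, and it offers positive gain. So the next split is not at a frozen prefix. If it occurs at depth less than $n$, it uses the next bit. This proves the claim by induction.

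*The error.* At every prefix, the odds of label $1$ are at most

$$
\frac{pRe^{13\kappa}}{1-p}\le\frac{(17/64)\cdot2.3}{1-17/256}<1.
$$

Every leaf of depth less than $n$ is thus labeled $0$. Under both $D$ and $\hat D$, the error is at least

$$
p\,(1-N\cdot0.7^{\,n})\ge\varepsilon(1+\kappa)(1-\kappa/1.4)>\varepsilon.
$$

**Case 2: $\kappa>\gamma/8$.** Here $N<\varepsilon^{-1/(4\gamma^2)}$, and the classical noiseless majority example suffices. We include the calculation. Use no auxiliary bits, let $Y$ be a fair bit, draw $x$ uniformly from $V_Y$, and take $\hat D=D$.

First replace $x$ by bits that independently equal $Y$ with probability $(1+\gamma)/2$. Consider any tree with at most $N$ leaves, with repeated queries on a path removed. Let $d_\ell$ be the depth of leaf $\ell$, and let $P_y(\ell)$ be its probability given $Y=y$.

The numbers $2^{-d_\ell}$ form a probability distribution whose entropy is $\sum_\ell2^{-d_\ell}d_\ell\le\log_2N$. By Jensen's inequality,

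$$
\sum_\ell\sqrt{P_0(\ell)P_1(\ell)}=\sum_\ell2^{-d_\ell}(1-\gamma^2)^{d_\ell/2}\ge(1-\gamma^2)^{(\log_2N)/2}\ge N^{-\gamma^2},
$$

where the last step uses $1-\gamma^2\ge2^{-2\gamma^2}$ for $\gamma\le1/2$. By Cauchy–Schwarz, the error is at least

$$
\frac12\sum_\ell\min\{P_0(\ell),P_1(\ell)\}\ge\frac14\Big(\sum_\ell\sqrt{P_0(\ell)P_1(\ell)}\Big)^2\ge\frac14N^{-2\gamma^2}>\frac{\sqrt\varepsilon}4\ge\varepsilon.
$$

Such a tree reads at most $N$ distinct coordinates. As $k\to\infty$, the law of any $N$ coordinates of a uniform element of $V_y$ converges in total variation to the independent model, uniformly over the choice of coordinates. For large $k$, every tree with at most $N$ leaves therefore has error greater than $\varepsilon$. ∎
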